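# The Generalization Ability of Online SVM Classification With Markov Samples and Bounded Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many samples from a uniformly ergodic Markov chain (u.e.M.c.) a one-pass classification algorithm needs when it keeps only $S$ bits. The data are linearly separable with margin of order $1/R$, and the dimension is $R^2$ up to a logarithm. We assume that $R$ is large and that the accuracy parameters lie between about $e^{-R}$ and a small constant. For every mixing time $\tau\ge4$ and every algorithm with nearly linear memory, we construct a reversible chain on which the batch support vector machine (SVM) reaches error $\epsilon$ from $O((\tau+R^2)/\epsilon)$ samples, while that algorithm needs $\tilde\Omega(\tau R^2/\epsilon)$. We then determine what more memory can achieve. Suppose that $\tau\ge R^2/\delta$ and that, with probability $9/10$, hinge loss at most $\delta$ on a block of $\Theta(\tau)$ samples implies error at most $2\delta$ for all classifiers of norm at most $R$. For every $S$ that holds a few examples, the minimax sample size is then $\tilde\Theta(\tau(1+R^4/(R^2+\delta S)))$, and online SVM with random replay attains it. The lower bounds allow unlimited computation and arbitrary output classifiers.**

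***Index Terms*— Fisher information, generalization ability, Markov sampling, memory lower bound, online support vector machine (SVM) classification.**

## I. Introduction

Support vector machine (SVM) classifiers can be trained in two ways. The batch algorithm stores the training set and solves a convex program. The online algorithm reads one sample, updates the classifier, and discards the sample. For independent identically distributed (i.i.d.) data with margin of order $1/R$, both reach error $\epsilon$ from about $R^2/\epsilon$ samples, so discarding the data costs almost nothing.

Data that arrive in time are usually dependent, and much work has extended the theory of online learning to such data. Smale and Zhou [1] analyzed online regression along a Markov chain. Agarwal and Duchi [2] proved generalization bounds for online algorithms on mixing processes. Xu *et al.* [3] considered online SVM with uniformly ergodic Markov chain (u.e.M.c.) samples. Their rate has the same exponent as a known i.i.d. rate, and the ergodicity parameters enter the constant. They also proposed a Markov sampling rule that accepts or rejects a candidate by comparing its loss with that of the preceding sample.

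The work in [3] leads to a basic question: is an online classifier, with a suitable sampling rule, as good as batch SVM on Markov samples? Nagaraj *et al.* [4] showed that, in regression, some chains slow down all algorithms by the mixing time. On such chains the batch algorithm has no advantage. On many other dependent processes, batch least squares learns almost as fast as from i.i.d. data [5], [6]. Replay buffers recover part or all of this speed in several problems [4], [7], [8]. These results do not say whether a better update rule could do the same without a buffer.

In this paper, we answer the question for classification with a margin. Our main results hold in the worst case over chains, in dimension about $R^2$, and in the parameter ranges of Theorems 1 and 3.

First, the mixing time $\tau$ can be an additive cost for batch SVM and a multiplicative cost for every algorithm with nearly linear memory. Take $\tau\approx R^2$ and a small constant error. Online SVM needs $O(R^2)$ i.i.d. samples, and batch SVM needs $O(R^2)$ samples from our chains. A one-pass algorithm with nearly linear memory needs about $R^4$ samples from them.

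Second, we find the tradeoff between memory and sample size, up to logarithms, for chains on which a block of $\Theta(\tau)$ samples certifies error $2\delta$, where $\tau\ge R^2/\delta$. Memory for fewer than about $1/\delta$ examples gives no gain. Beyond that size, the gain is proportional to the memory, until the batch sample size is reached at about $R^2/\delta$ examples. Storing random examples and replaying them is optimal throughout this range.

Section II fixes the setting. Section III states the lower bound and compares it with earlier memory bounds. Section IV gives an algorithm that matches it, and Section V lists open problems. The proofs are in the appendices.

## II. Preliminaries

This section describes the algorithms and the chains under study.

### A. Online SVM Classification and Bounded Memory

Let $\mathcal Z=\mathcal X\times\{-1,+1\}$. Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. In the *linear case*, $\mathcal X$ is the unit ball of $\mathbb R^d$ and $K(x,x')=\langle x,x'\rangle$.

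For $z=(x,y)$, a block $\mathbf z=(z_1,\dots,z_n)$, and a distribution $\Pi$ on $\mathcal Z$, write

$$\ell(f,z)=(1-yf(x))_+,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{t=1}^n\ell(f,z_t),\qquad \mathcal R(h)=\Pi\{h(x)\ne y\}.$$

*Definition 1:* Let $\mathrm{Proj}_R$ be the projection onto the ball of radius $R$ in $\mathcal H_K$. The online SVM step on $z=(x,y)$ is

$$f\leftarrow\begin{cases}f,&\text{if }yf(x)\ge1\\ \mathrm{Proj}_R(f+yK_x),&\text{if }yf(x)<1.\end{cases}\tag{1}$$

The second case is called an update.

*Definition 2:* An *$S$-bit learner* reads $z_1,\dots,z_T$ once and in order. From a fixed $M_0$, it computes $M_t=\Phi_t(M_{t-1},z_t)\in\{0,1\}^S$. It outputs a classifier $h=\Psi(M_T)$. The maps $\Phi_t$ and $\Psi$ are arbitrary measurable maps, and they may depend on a common random seed that is independent of the data.

*Remark 1:* The learner sees each sample exactly and is not charged for its clock, seed, or computation. Its output need not be linear. The definition covers online SVM with any step sizes, and any rule that accepts or rejects incoming candidates, including one of the type in [3], provided that the state fits in $S$ bits. Rejected samples count toward $T$.

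### B. Uniformly Ergodic Markov Chains

*Definition 3:* A stationary Markov chain on $\mathcal Z$, with transition kernel $P$ and stationary distribution $\Pi$, is a u.e.M.c. with *mixing time at most $\tau$* if

$$d_{TV}(P^t(\cdot|z),\Pi)\le(1-1/\tau)^t\quad\text{for all states }z\text{ and all }t\ge1.$$

A chain that repeats each sample about $\tau$ times is slow for every algorithm. To isolate the cost of learning online, we consider chains whose samples are good enough for batch SVM.

*Definition 4:* A block $\mathbf z$ is *$\delta$-informative* if every $f$ with $\|f\|_K\le R$ and $\mathcal E_{\mathbf z}(f)\le\delta$ satisfies $\mathcal R(\mathrm{sgn}(f))\le2\delta$.

*Definition 5:* The class $\mathcal P(R,\tau,n,\delta)$ consists of the u.e.M.c. with mixing time at most $\tau$ that satisfy two conditions.

1) Some $f^*$ with $\|f^*\|_K\le R/2$ has $yf^*(x)\ge1$ almost surely under $\Pi$.

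2) The block $(z_1,\dots,z_n)$ is $\delta$-informative with probability at least $9/10$.

*Remark 2:* For i.i.d. samples, standard margin bounds give condition 2) once $n$ exceeds $R^2/\delta$ by a polylogarithmic factor [9]. For any chain in the class, consider the batch SVM

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\left\{\mathcal E_{\mathbf z}(f)+\frac{\delta}{R^2}\|f\|_K^2\right\}.\tag{2}$$

Comparison with $f^*$ gives $\|f_{\mathbf z}\|_K\le R/2$ and $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\delta/4$. Hence, (2) reaches error $2\delta$ from $n$ samples with probability at least $9/10$.

Throughout, $\Lambda=\ln(R/\delta)$. The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide absolute constants and fixed powers of $\Lambda$, but no function of $\tau$.

## III. Estimating Misclassification Error From Below

The idea of the lower bound is to corrupt the useful examples with noise that is a combination of examples seen earlier. Batch SVM cancels this noise. An online learner must decide what to keep before the combination is chosen. We first show that no summary of the earlier examples is much better than storing some of them.

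For a random vector $V\in\mathbb R^D$ with density $p$, let $J(V)=\int\|\nabla p\|^2/p$ be its Fisher information. Let $J(V|H)$ be the mean Fisher information of its conditional law given $H$. Mutual information $I$ is measured in nats.

Fix positive integers $D$, $L$, and $q$. Let $A=(A_1,\dots,A_L)$, where $A_k$ is a $D\times q2^k$ matrix and all entries are independent standard normal variables. Using $q$ Hadamard blocks, choose an orthonormal basis of $\mathbb R^{q2^k}$ in which each vector has exactly $2^k$ nonzero entries, all equal to $\pm2^{-k/2}$. Draw $u_k$ uniformly from this basis, independently for each $k$, and set

$$\theta=(2^{-1/2}u_1,\dots,2^{-L/2}u_L),\qquad\sigma=2^{-L/2}.\tag{3}$$

The nonzero entries of $\theta$ at level $k$ are $\pm2^{-k}$. Thus, $\|\theta\|_1=L$ and $\|\theta\|^2+\sigma^2=1$.

*Proposition 1:* Let $H$ be any random variable jointly distributed with $A$. Suppose that $(A,H)$, $\theta$, and $\xi\sim N(0,I_D)$ are independent. Then

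$$J(A\theta+\sigma\xi\mid H,\theta)\le2D+\frac{32}{q}\,I(A;H).\tag{4}$$

Appendix A contains the proof. Complete knowledge of $A$ would make the left side $2^LD$, whereas (4) has no dependence on $L$. Proposition 1 leads to the main theorem.

*Theorem 1:* There are absolute constants $R_0$, $C\ge2$, and $c>0$ with the following property. Consider the linear case with $R\ge R_0$ and $d\ge3R^2\Lambda$. Let $\tau\ge4$ be an integer, and suppose that

$$e^{-R}\le\delta\le\frac{\epsilon}{C},\qquad\epsilon\le\frac1{20},\qquad n\ge C\left(\frac\tau\epsilon+\frac{R^2}\delta\right).$$

For every $S$-bit learner that reads

$$T\le\frac{c\,\tau}{\epsilon}\left(1+\frac{R^4}{(R^2\Lambda+\delta S/\epsilon)\ln^5R}\right)\tag{5}$$

samples, there is a chain in $\mathcal P(R,\tau,n,\delta)$ on which its output satisfies

$$\mathrm{Prob}\{\mathcal R(h)>\epsilon\}>1/3.$$

The chain is reversible, has finitely many states, and has positive transition probabilities.

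The proof is in Appendix B. Taking first $\delta=\epsilon/C$, and then $\delta=1/S$ with $\epsilon=1/20$, and using Remark 2 gives two consequences.

*Corollary 1:* Let $R$, $d$, and $\tau$ be as in Theorem 1, with these choices of $\delta$.

1) Let $Ce^{-R}\le\epsilon\le1/20$. There is a class of chains with mixing time at most $\tau$ on which batch SVM reaches error $\epsilon$ from $O((\tau+R^2)/\epsilon)$ samples. Every learner with $\tilde O(R^2)$ bits needs $\tilde\Omega(\tau R^2/\epsilon)$ samples on this class.

2) Let $20C\le S\le e^R$ and $\tau\ge R^2S$. There is such a class on which batch SVM reaches error $1/20$ from $O(\tau)$ samples. Every $S$-bit learner needs $\Omega(\tau R^2/(\ln(RS)\ln^5R))$ samples on it.

By part 2), no memory budget that is polynomial in $R$ lets a one-pass learner match batch SVM for all mixing times. Least squares behaves differently, since $O(d^2)$ running sums reproduce its batch solution.

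The closest earlier result is due to Dagan *et al.* [10]. They proved that, at margin of order $d^{-1/2}$, finding an approximately separating hyperplane for an ordered data set in one pass needs $\Omega(d^2)$ bits. They asked about extensions to statistical learning. Theorem 1 concerns test error on a stationary stream, allows any output classifier, and remains valid when the learner receives almost $R^2$ times as many samples as batch SVM.

Chen *et al.* [11] proved memory bounds for continual learning of specially constructed hypothesis classes. Raz [12] and Sharan *et al.* [13] proved memory–sample tradeoffs for i.i.d. data. Our problems are easy with nearly linear memory when the data are i.i.d., so the difficulty comes from dependence. We are not aware of an earlier tight memory–sample tradeoff for margin classification with Markov samples.

## IV. Online SVM Classification Algorithm With Replay

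We now give an algorithm and show that it matches Theorem 1.

### A. The Algorithm

Algorithm 1 combines step (1) with experience replay [14]. Its parameters are the block length $n$, the number of blocks $N$, and the buffer size $r\ge1$.

**Algorithm 1** Online SVM Classification With Random Replay

> *Step 1:* Set $f=0$ and $i=1$. Draw $(i^*,j^*)$ uniformly from $\{1,\dots,N\}\times\{1,\dots,r\}$.
>
> *Step 2:* Draw $r$ positions independently and uniformly from $\{1,\dots,n\}$.
>
> *Step 3:* Read the next $n$ samples and apply (1) to each. Store those at the drawn positions.
>
> *Step 4:* For $j=1,\dots,r$, do the following. If $(i,j)=(i^*,j^*)$, output $\hat f=f$ and stop. Otherwise, apply (1) to the sample at the $j$th drawn position.
>
> *Step 5:* Empty the buffer, increase $i$ by one, and return to Step 2.

*Theorem 2:* For any Mercer kernel with $K(x,x)\le1$ and any chain in $\mathcal P(R,\tau,n,\delta)$, the following statements hold.

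1) With $N=\lceil10R^2/\max\{1,\delta r\}\rceil$, Algorithm 1 reads at most $nN$ samples, and $\mathcal R(\mathrm{sgn}(\hat f))\le2\delta$ with probability at least $4/5$.

2) Let $0<\epsilon<1$. Starting from $f=0$, apply (1) to every $\lceil\tau\ln(10/\epsilon)\rceil$th sample, for $\lceil10R^2/\epsilon\rceil$ steps. The classifier held before a uniformly random step has error at most $\epsilon$ with probability at least $4/5$.

The analysis uses the perceptron argument [15] and online-to-batch conversion [16]. Part 2) is the familiar device of dropping samples [4]. The new point is that these simple methods cannot be improved by more than logarithmic factors in the following two regimes.

### B. Optimality

Let $T^*(S,\epsilon)$ be the least $T$ for which some $S$-bit learner has error at most $\epsilon$, with probability at least $3/4$, on every chain in $\mathcal P(R,\tau,n,\delta)$.

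*Theorem 3:* Consider the linear case with $R\ge R_0$ and $d=\lceil3R^2\Lambda\rceil$. Let $e^{-R}\le\delta\le1/(20C)$, let $\tau\ge4$ be an integer, and let $S\ge C'R^2\Lambda^2$ for a suitable absolute constant $C'$.

1) If $\tau\ge R^2/\delta$ and $n=\lceil21C\tau\rceil$, then for all $2\delta\le\epsilon\le1/20$,

$$T^*(S,\epsilon)=\tilde\Theta\left(\tau\left(1+\frac{R^4}{R^2+\delta S}\right)\right).\tag{6}$$

2) If $\epsilon=C\delta$, $n\ge C(\tau/\epsilon+R^2/\delta)$, and $S=\tilde O(R^2)$, then $T^*(S,\epsilon)=\tilde\Theta(\tau R^2/\epsilon)$.

Theorems 2 and 3 are proved in Appendix C.

*Remark 3:* Take $\tau=\lceil R^2/\delta\rceil$ in (6). Batch SVM then uses $n=O(R^2/\delta)$ samples, the usual i.i.d. sample size. A one-pass learner that uses $\tilde O(n)$ samples needs $S=\tilde\Omega(R^4/\delta)=\tilde\Omega(nd)$ bits. Up to powers of $\Lambda$, this is the size of the whole training set.

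## V. Conclusion

For large-margin classification with u.e.M.c. samples, a learner with nearly linear memory can be forced to pay the mixing time as a factor, even where batch SVM pays it only as an additive term. No update rule or acceptance rule within that memory avoids the loss. In the setting of Theorem 3, part 1), online SVM with random replay makes optimal use of additional memory, up to logarithms.

These are worst-case results, and the constants are large. Three questions remain open. The first is the tradeoff for large buffers when $n$ is much larger than $\tau$, where our bounds do not meet. The second is the tradeoff for nonseparable data. The third is how much of the loss remains when Definition 4 is replaced by two-sided uniform convergence of the hinge loss.

## Appendix A

We prove Proposition 1 from known inequalities. Let $W_2$ be the quadratic Wasserstein distance between laws.

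*Lemma 1:* Let $V$ and $V'$ be random vectors in $\mathbb R^D$ with finite second moments. Let $G\sim\mathcal N=N(0,I_D)$ be independent of $V$.

1) The function $t\mapsto J(V+\sqrt t\,G)$ is nonincreasing, and for $t>0$,

$$J(V+\sqrt t\,G)\le J(V')+\frac{4}{t^2}W_2^2(V,V').\tag{7}$$

2) Every law $Q$ satisfies $W_2^2(Q,\mathcal N)\le2\,\mathrm{KL}(Q\|\mathcal N)$ [17].

3) If $Q$ has a smooth positive density, then $2\,\mathrm{KL}(Q\|\mathcal N)\le E_Q\|\nabla\ln(dQ/d\mathcal N)\|^2$ [18].

Part 1) is the regularization estimate for gradient flows of convex functionals [19, Ths. 4.3.2 and 11.2.1]. The squared slope at time $s$ is nonincreasing. It is at most the squared slope at any comparison point, plus $s^{-2}$ times the squared distance of that point from the initial point. For the entropy functional in Wasserstein space, the squared slope is $J$, and the flow at time $s$ is the law of $V+\sqrt{2s}\,G$. Taking $s=t/2$ gives (7).

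*Proof of Proposition 1:* Let $G$ be standard normal and independent of all other variables. Put

$$Y_k=\sum_{j\le k}2^{-j/2}A_ju_j,\qquad F_k=J\big(Y_k+2^{-(k+1)/2}G\,\big|\,H,\theta\big),\qquad I_k=I(A_k;H\mid A_{<k}).$$

Then $F_0=2D$ and $\sum_kI_k=I(A;H)$.

As $e$ runs over the basis at level $k$, the vectors $A_ke$ are independent and standard normal. They are also independent of $A_{<k}$. Superadditivity of mutual information gives

$$\sum_eI(A_ke;H,A_{<k})\le I(A_k;H,A_{<k})=I_k.$$

The vector $\theta$ is independent of $(A,H)$. Therefore, the law of $A_ku_k$ given $(H,\theta,A_{<k})$ has mean divergence from $\mathcal N$ at most $I_k/(q2^k)$.

Couple this law with $\mathcal N$ by Lemma 1, part 2), keeping $Y_{k-1}$ fixed, and then average over $A_{<k}$. This shows that the laws of $Y_k$ and $Y_{k-1}+2^{-k/2}G$, given $(H,\theta)$, have mean squared $W_2$ distance at most $2I_k/(q4^k)$.

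Apply (7) to these two conditional laws with $t=2^{-k-1}$ and take expectations. We obtain

$$F_k\le F_{k-1}+4\cdot4^{k+1}\cdot\frac{2I_k}{q4^k}=F_{k-1}+\frac{32I_k}{q}.$$

Summing gives $F_L\le2D+32I(A;H)/q$. Since $Y_L=A\theta$ and $\sigma^2\ge2^{-L-1}$, the left side of (4) is at most $F_L$. ∎

## Appendix B

*Proof of Theorem 1:* The proof has five steps. We build a process with a hidden state, verify the margin and Definition 4, bound what the learner can infer, and finally convert the process to a finite Markov chain. Throughout, $C$ and $R_0$ are sufficiently large, and $c$ is sufficiently small.

*Step 1 (Construction):* Put $c_0=2^{-20}$ and

$$D=\lceil2R^2\Lambda\rceil,\quad L=\lceil4\log_2R\rceil,\quad\varphi=20\epsilon,\quad q=\left\lfloor\frac{c_0\varphi}{10\delta}\right\rfloor,$$

$$\gamma=\frac{10}R,\quad\kappa=\frac1{100L},\quad\rho=\frac1{4\sqrt D},\quad\lambda=\frac{4\gamma}\kappa,\quad\zeta=R^{-2}.$$

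Then $1\le c_0\epsilon/\delta\le q\le1/\delta$ and $\sigma\le R^{-2}$. The unknown parameter is $g\in\mathbb R^D$, and we write $\mu=\rho\kappa\lambda g=\gamma g/\sqrt D$. Call $g$ *regular* if $\gamma/2\le\|\mu\|\le2\gamma$.

A *session* is either idle or active. An active session is a triple $(y,a,A)$. Under the stationary law $\pi$, the session is active with probability $\varphi$. In that case, $y$ is a uniform sign, $a\sim N(0,I_D)$, and $A$ is as in Section III, all independent.

A *link* from an active session $(y,a,A)$ draws fresh $\theta$ and $\xi$ and forms $U=a+A\theta+\sigma\xi$. It then draws a fresh $\theta'$ and a standard normal triple $(a',A',\xi')$ conditioned on

$$a'+A'\theta'+\sigma\xi'=U.\tag{8}$$

The new session is $(-y,a',A')$. A link from an idle session starts another idle session.

By (3), $U\sim N(0,2I_D)$ for every value of $\theta$. Hence, $(\theta,a,A,\xi)$ and $(\theta',a',A',\xi')$ have the same law and are conditionally i.i.d. given $U$. In particular, the link kernel is reversible with respect to $\pi$.

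Start from $\pi$ at time zero. At each time, independently make one of three moves:

- keep the session, with probability $1-2/\tau$;
- follow a link, with probability $1/\tau$;
- restart from $\pi$, with probability $1/\tau$.

Whether a restart is active or idle is regarded as part of the move.

After the move, the session emits an example in $\mathbb R^{D+1}\times\{\pm1\}$. An idle session emits the *default example* $((0,\gamma),+1)$. An active session emits, with probability $1/2$, its *signal example*

$$\big((\rho\kappa X,0),\,y\big),\qquad X=\lambda yg+a.$$

Otherwise, it chooses a level $k$, a column $A_{k,j}$ of $A_k$, and a sign $s$, each uniformly, and emits the *reference example*

$$\big((\rho A_{k,j},s\gamma),\,s\big).$$

Such pairs of oppositely labeled points impose approximate orthogonality, as in [10]. We call the choice "signal" or $(k,j,s)$ the *slot*. There are at most $9R^4/\delta$ slots.

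One further coordinate will hold a *tag* in $[0,\zeta]$. The remaining $d-D-2$ coordinates are zero.

*Step 2 (Margin and Rounding):* Let $g$ be regular, and put $w^*=(2\mu/\|\mu\|^2,2/\gamma)$. Then $\|w^*\|\le5/\gamma=R/2$. In each slot, the margin of $w^*$ is $2$ plus a centered normal variable with standard deviation at most $\rho R/2$.

Call an example *exceptional* if this margin is below $3/2$ or if $\|x\|>0.9$. The latter requires a standard normal vector of length above $2\sqrt D$. Thus, each slot is exceptional with probability at most

$$e^{-8D/R^2}+e^{-D/2}\le\beta:=2(\delta/R)^{16}.\tag{9}$$

Fix a map, independent of $g$, from $\mathbb R^{D+1}$ to a finite subset of the ball of radius $0.9$ that moves each point of that ball by at most $\zeta$. The *rounded process* applies this map to every input. The *corrected process* first replaces exceptional examples by the default example and then rounds. With any tags, the corrected examples lie in the unit ball and satisfy condition 1) of Definition 5.

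Write a linear function as $w=(v,b,w')$, where $v\in\mathbb R^D$ and $b\in\mathbb R$. Suppose that

$$\|w\|\le R,\qquad\langle v,\mu\rangle\ge1/2,\qquad b\gamma\ge1/2.\tag{10}$$

Rounding and tags change its values by at most $2R\zeta<1/4$. It therefore classifies default examples correctly. It can err on another corrected example only if $\rho|\langle v,G\rangle|>1/4$, where $G$ is the normal vector in that slot. Its error under the stationary law is thus at most

$$2e^{-D/(2R^2)}\le2\delta.\tag{11}$$

*Step 3 (Informative Blocks):* Let $g$ be regular. We claim that, with probability at least $0.95$, the first $n$ corrected examples have the following property: for all choices of tags, every $w$ with $\|w\|\le R$ and $\mathcal E_{\mathbf z}(w)\le\delta$ satisfies (10).

Form $\lfloor n/(4\tau)\rfloor$ consecutive segments, each with four quarters of length $\tau$. Call a segment *good* if it has one active restart in its first quarter, one link in its third quarter, and no other change of session. These events are independent, and each has probability

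$$\varphi(1-2/\tau)^{4\tau-2}\ge2^{-16}\varphi.$$

Since $\varphi n/\tau\ge20C$, Chebyshev's inequality shows that the number $m$ of good segments satisfies $m\ge c_0\varphi n/\tau$ with probability at least $0.99$. Condition on moves for which this holds.

In a good segment, the second quarter belongs to a session $(y,a,A)$ and the fourth to the linked session $(-y,a',A')$. Assign weights $\alpha_t$ in the second quarter as follows:

- a signal example has weight $2$;
- a reference example with $\theta_{k,j}\ne0$ and $s=y\,\mathrm{sgn}(\theta_{k,j})$ has weight $4\kappa Lq$;
- every other example has weight zero.

Use the same rule in the fourth quarter, with $-y$ and $\theta'$.

A reference slot at level $k$ has probability $1/(4Lq2^k)$. For a slot of positive weight, probability times weight therefore equals $\kappa|\theta_{k,j}|$. Averaged over the slot, $\alpha_t$ has mean $1+\kappa L=1.01$. In the second quarter and before correction, $\alpha_ty_tx_t$ has mean

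$$\big(\mu+y\rho\kappa(a+A\theta),\,\gamma/100\big)=\big(\mu+y\rho\kappa(U-\sigma\xi),\,\gamma/100\big).$$

By (8), $U$ cancels when we average the two quarters. The result is

$$\big(\mu-y\rho\kappa\sigma(\xi-\xi')/2,\ \gamma/100\big).\tag{12}$$

Let $\bar\alpha$ and $\bar x$ be the averages of $\alpha_t$ and $\alpha_ty_tx_t$ over these $2\tau m$ times. Given the hidden variables, the slots are independent. Also, $\alpha_t\le2q$ and $E\alpha_t^2\le3q$. Given the slot, the session label, and the direction used in its weight, $E\|x_t\|^2\le1$. Before correction, the mean squared deviations of $\bar\alpha$ and $\bar x$ from their conditional means are therefore at most

$$\frac{3q}{2\tau m}\le\frac{3}{20\delta n}\le\frac1{CR^2}.$$

The noise term in (12) has mean norm at most $R^{-2}$. By (9) and the Cauchy–Schwarz inequality, replacing exceptional examples changes $\bar x$ by at most $4q\sqrt\beta\le R^{-2}$ in mean norm. Rounding and tags change it by at most $2\zeta\bar\alpha$. By Markov's inequality, with probability at least $0.98$, the corrected examples satisfy

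$$\bar\alpha\ge0.9,\qquad\|\bar x-(\mu,\gamma/100,0)\|\le0.2/R\tag{13}$$

for all tags.

Now let $\|w\|\le R$ and $\mathcal E_{\mathbf z}(w)\le\delta$. Since $\ell(w,z)\ge1-y\langle w,x\rangle$,

$$\bar\alpha-\langle w,\bar x\rangle\le\frac{2q\,n\delta}{2\tau m}\le0.1.\tag{14}$$

Together with (13) and $|b|\gamma/100\le0.1$, this gives $\langle v,\mu\rangle\ge1/2$.

Repeat the argument with weight $2$ on all reference examples and weight zero on signal examples. The conditional means are now $1$ and $(0,\gamma)$. The same estimates give $b\gamma\ge1/2$ for all such $w$, with probability at least $0.98$. The claim follows.

*Step 4 (Information Available to the Learner):* Run the learner on the rounded process, giving each session an independent uniform tag. Condition on the seed, the moves, and whether the initial session is active. For now, fix any $g$.

Number the sessions that occur during times $1,\dots,T$ by $i=1,2,\dots$. Let $A^i$, $X_i$, and $y_i$ belong to session $i$, and let $M^i$ be the memory state at its end. We define a transcript $H_i$ by appending the following variables, in order, to $H_{i-1}$:

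- for an idle session, $M^i$;
- for an active session that is first or begins with a restart, $(y_i,X_i,M^i)$;
- for an active session that begins with a link, $(y_i,\theta_i,B_i,X_i,M^i)$.

In the last case, $\theta_i$, $\xi_i$, and $U_i$ are the variables of the link, and

$$B_i=U_i+\lambda y_ig=X_{i-1}+2\lambda y_ig+A^{i-1}\theta_i+\sigma\xi_i.\tag{15}$$

The final transcript $H$ determines the output $h$.

We first show that, for every active session, the law of $A^i$ given $H_i$ does not depend on $g$, and that

$$I(A^i;H_i)\le DL+S.\tag{16}$$

Consider the transcript just before $M^i$ is appended. In the first session or after a restart, it is independent of $A^i$. After a link, the conditional law of $A^i$ is that of $A'$ given $A'\theta'+\sigma\xi'=B_i-X_i$. This law is free of $g$ and depends only on $B_i-X_i$. The information about $A^i$ is then at most

$$I(A';A'\theta'+\sigma\xi'\mid\theta')=(D/2)\ln\sigma^{-2}\le DL.$$

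The state $M^i$ is generated from $(M^{i-1},y_i,X_i,A^i)$ by a kernel that is free of $g$, and it adds at most $S\ln2$ nats. Both assertions follow.

Consequently, the likelihood $p_g(H)$ depends on $g$ through only three kinds of factors.

1) In the first session or after a restart, $X_i\sim N(\lambda y_ig,I_D)$. The score in $g$ has mean squared norm $\lambda^2D$.

2) After a link, (15) shows that $B_i$ follows a location family given $(H_{i-1},\theta_i)$. Its score has mean squared norm $4\lambda^2J(A^{i-1}\theta_i+\sigma\xi_i\mid H_{i-1},\theta_i)$. The matrix $A^{i-1}$ is marginally standard normal. Proposition 1 and (16) bound this quantity by $4\lambda^2(2D+32(DL+S)/q)$.

3) Given $B_i$ and the earlier transcript, $X_i\sim N((B_i+\lambda y_ig)/2,I_D/2)$. Its score has mean squared norm $\lambda^2D/2$.

These factors are Gaussian convolutions, so they are smooth and positive. Their scores have conditional mean zero and are therefore orthogonal. If $N'$ active sessions begin after time $1$, then for every $g$,

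$$E\|\nabla_g\ln p_g(H)\|^2\le F:=\lambda^2D+140\lambda^2(DL+S/q)N'.\tag{17}$$

Summing Fisher information over a transcript follows Barnes *et al.* [20]. Here, the memory restricts knowledge of the noise, and Proposition 1 supplies the bound for each link.

Now draw $g\sim\mathcal N$. Apply Lemma 1, part 3), to the posterior, as in [21], and then part 2). This gives $E\,W_2^2(\mathrm{law}(g|H),\mathcal N)\le F$.

Consider a signal example from an independent active session. Normal laws with identity covariance and means at distance $u$ are within $u/2$ in total variation. Given $H$ and either label, the law of $X$ is therefore within $\lambda W_2(\mathrm{law}(g|H),\mathcal N)/2$ of $N(0,(1+\lambda^2)I_D)$. The latter law does not depend on the label. Hence, $h$ errs on the rounded and tagged example with probability at least

$$\frac12-\frac{\lambda\sqrt F}2.\tag{18}$$

It remains to average over the moves. Since $\lambda=4000L/R$ and $\Lambda\le2R$, we have $\lambda^4D\le10^{-4}$. Put

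$$N_0=\frac{10^{-4}}{140\lambda^4(DL+S/q)}\ge\frac{c_1R^4}{(R^2\Lambda+\delta S/\epsilon)\ln^5R},$$

where $c_1>0$ is absolute. By (5), $EN'\le2\varphi T/\tau\le0.01\max\{1,N_0\}$. As $N'$ is an integer, $N'\le N_0$ with probability at least $0.99$. On this event, $\lambda^2F\le2\cdot10^{-4}$. By (18), the overall error probability on the fresh signal example is at least $0.48$.

The parameter $g$ is regular with probability at least $0.99$. Fix a regular $g$ for which the error probability is at least $0.47$. By (5), the expected number of active sessions, including the test session, is at most $R^2$. The probability that any of their slots is exceptional is at most $9R^6\beta/\delta\le0.01$. For the corrected process, the error probability is therefore at least $0.46$.

*Step 5 (A Finite Markov Chain):* Since $\sigma>0$, the Gaussian variables of two linked active sessions follow a finite mixture of nondegenerate normal laws. Hence, the joint law of two linked sessions has a symmetric density $\psi$ with respect to $\pi\otimes\pi$.

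Take a finite partition of the session space that separates idle from active sessions, such that the corrected example in each slot is constant on each cell. Discard null cells, and let $\bar\psi$ be the average of $\psi$ over products of cells. Then $\bar\psi$ also defines a $\pi$-reversible kernel.

By the martingale convergence theorem, refining the partition makes $\|\psi-\bar\psi\|_1$ arbitrarily small. Using $\bar\psi$ for links changes the law of the first $\max\{n,T\}$ steps by at most $\max\{n,T\}\|\psi-\bar\psi\|_1$ in total variation. Make this at most $0.005$. The cells now form a finite reversible chain.

Add a counter that is uniform on $\{1,\dots,N_1\}$ and is redrawn at every change of session. Assign an independent uniform tag in $[0,\zeta]$ to each pair of a cell and a counter value. If $N_1$ is large, the sessions seen by the learner and the test session have distinct counters with probability at least $0.995$. Their tags are then independent, as in Step 4.

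Averaged over the tag assignment, the error probability on a fresh signal example is thus at least $0.45$. Fix an assignment of distinct tags for which this holds.

Each emitted example now determines its cell and counter. The examples therefore form a finite stationary Markov chain on $\mathcal Z$. Its transition probability is the hidden transition probability times the emission probability of the new example, so it is reversible. Restarts give $P(\cdot|z)\ge\Pi/\tau$. All transition probabilities are therefore positive, and Definition 3 holds.

Step 2 gives the margin. Step 3, (11), and the approximation above show that a block is $\delta$-informative with probability at least $0.94$. Thus, the chain belongs to $\mathcal P(R,\tau,n,\delta)$.

Finally, let $e(h)\in[0,1]$ be the error of $h$ on the signal component of $\Pi$. This component has mass $\varphi/2=10\epsilon$, so $\mathcal R(h)\ge10\epsilon\,e(h)$. Since $Ee(h)\ge0.45$,

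$$\mathrm{Prob}\{\mathcal R(h)>\epsilon\}\ge\mathrm{Prob}\{e(h)>0.1\}\ge\frac{0.35}{0.9}>\frac13.\qquad∎$$

## Appendix C

*Proof of Theorem 2:* The function $2f^*$ lies in the ball of radius $R$ and has margin at least $2$. An update on $z$ therefore decreases $\|f-2f^*\|_K^2$ by at least $2(2-yf(x))-1=1+2\ell(f,z)$. For any order of the samples,

$$\sum_{\text{updates}}(1+2\ell(f,z))\le R^2.\tag{19}$$

For part 1), let the algorithm run through all $N$ blocks, and let $\mathbf z$ be block $i^*$. By (19), at most $R^2$ blocks contain an update. If block $i^*$ contains none, then $\mathcal E_{\mathbf z}(\hat f)=0$.

Moreover, given the data, each replay position is uniform and independent of the classifier to which it is applied. Hence, (19) gives $E\,\mathcal E_{\mathbf z}(\hat f)\le R^2/(2Nr)$. Combining these two observations,

$$\mathrm{Prob}\{\mathcal E_{\mathbf z}(\hat f)>\delta\}\le\frac{R^2}{N\max\{1,\delta r\}}\le\frac1{10}.$$

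By stationarity, $\mathbf z$ is $\delta$-informative with probability at least $9/10$. This proves part 1).

For part 2), each retained sample is within $\epsilon/10$ of $\Pi$ in total variation, given the earlier retained samples. Every mistake causes an update, so (19) allows at most $R^2$ mistakes. The mean error of the output is at most $\epsilon/10+\epsilon/10$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3:* The lower bounds follow from Theorem 1, applied with target error $1/20$ in part 1) and $C\delta$ in part 2).

For the upper bounds, we run the methods of Theorem 2 in finite precision. Round input coordinates toward zero to multiples of $\delta/(4R\sqrt d)$. After each update, round the weights toward zero to multiples of $1/(16R\sqrt d)$.

The first operation changes the margin of any function of norm at most $R$ by at most $\delta/4$. The second increases $\|f-2f^*\|^2$ by at most $1/4$. Hence, (19) holds for the rounded samples with $2R^2$ on the right. A rounded block loss of at most $3\delta/4$ implies a true block loss of at most $\delta$, and a mistake on a true sample still causes an update. Theorem 2 therefore remains valid with a constant factor more samples.

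The weights and $r$ stored examples occupy $O((r+1)R^2\Lambda^2)$ bits. Positions are obtained from the seed and the clock. For large enough $C'$, we may take $r=\lfloor S/(C'R^2\Lambda^2)\rfloor\ge1$. Algorithm 1 then reads $O(\tau(1+R^2/(1+\delta r)))$ samples, which gives (6). The second method of Theorem 2 gives the upper bound in part 2). ∎
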